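# A Short Convergence Proof for Policy Gradient in Cournot Games, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Shi and Zhang that policy gradient converges exponentially in a stochastic Cournot game with a linear price or with two players. The theorem is false as stated: the game may have no equilibrium, even under Gaussian policies of arbitrarily small variance. We prove its full conclusion under three further hypotheses: every firm produces at the Cournot equilibrium, the exploration noise has a light upper tail, and the noise is small. None of the three can be dropped. The proof is elementary and uses no Hessian. One argument covers any number of players and any concave price function, so the restriction to linear prices or two players is not needed.

## I. Introduction

When reinforcement learning agents share a market, each one changes the rewards from which the others learn. The Cournot game is a basic model in which to ask whether this process settles. Firms choose quantities, and the total quantity determines the price.

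Without exploration noise, the question has a long history. Adjustment toward best responses was studied by Hahn [2], al-Nowaihi and Levine [3] and Thorlund-Petersen [4]. Ghosh [5] recently proved its convergence in a broad class of aggregative games. For gradient dynamics, the usual tool is Rosen's monotonicity condition [6], which concave Cournot games need not satisfy [7]. Contraction methods for gradient play are developed in [8].

The closest work is that of Shi and Zhang [1], whose agents add noise to a mean action and cut the result off at zero. Their Theorem 1 asserts exponential convergence from every initialization when the price is linear or there are two players. They confine the means to a compact set and compute the game Hessian. They then use Rosen's theorem in the first case, and Gershgorin's theorem with a local stability result in the second. We know of no other proof.

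That theorem cannot be proved as stated, because it is false. The marginal profit jumps where an action reaches zero and where the price reaches zero, and the Hessian in [1] omits the contribution of both jumps. The lower bound on the means in [1, Lemma 1] also fails.

Our *main contribution* is a short proof of a corrected statement, which also covers the multi-player, nonlinear-price setting left open in [1]. The idea is to compare two profiles, one with at least as much total output as the other. Every firm that produces more in the first profile has a lower marginal profit there, so the combined excess of these firms shrinks. This is the classical $\ell^1$ argument for compartmental systems [9], with unmet demand as one more compartment, and we claim no novelty for it. We show that it survives the two jumps.

Section II gives the model, and Section III states the theorem and reduces it to three lemmas. Section IV proves the lemmas, Section V gives the counterexamples, and Section VI concludes.

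## II. Problem Setup and Preliminaries

### A. Cournot Game

**Definition 1.** In a Cournot game with price function $p$ and costs $C_1,\dots,C_N$, player $i$ selects $x_i\ge0$ and earns $x_i\,p(\sum_jx_j)-C_i(x_i)$.

The first two assumptions below are those of [1]. The third is added.

- **(A1)** On $[0,y_{\max}]$, $p$ is twice differentiable, concave and strictly decreasing, with $p(0)>0$. It vanishes on $[y_{\max},\infty)$.
- **(A2)** Each $C_i$ is twice differentiable, convex and strictly increasing, with $C_i'(0)<p(0)$.
- **(A3)** The game has a Nash equilibrium $x^*$ with $x_i^*>0$ for all $i$.

Set $p'(y)=0$ for $y\ge y_{\max}$. At own output $x$ and total output $y$, the marginal revenue and marginal profit are
$$\rho(x,y)=p(y)+xp'(y),\qquad m_i(x,y)=\rho(x,y)-C_i'(x).$$
The function $\rho$ is bounded on $\{0\le x\le y\}$. For $x\ge0$ and $0<y<y_{\max}$, both $\rho$ and $m_i$ are continuous and strictly decreasing in each variable.

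Put $y^*=\sum_jx_j^*$. Producing at price zero is never a best response, so $y^*<y_{\max}$. The first-order conditions give
$$m_i(x_i^*,y^*)=0,\qquad \rho(x_i^*,y^*)=C_i'(x_i^*)>0. \tag{1}$$

### B. Policy-based Learning

Player $i$ holds a parameter $\theta_i\in\mathbb R$ and plays
$$a_i=(\theta_i+X_i)^+,\qquad X_i=\sigma Z_i,\qquad 0<\sigma\le1.$$
The $Z_i$ are independent with mean zero, and their laws may differ. They are unimodal with infinite support, meaning that $Z_i$ has a bounded positive density $f_i$, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. We take $E\,C_i'(x+Z_i^+)<\infty$ for all $x\ge0$, which says only that the gradient below is finite at $\sigma=1$.

This is the policy class of [1], with the scale $\sigma$ made explicit. We add a tail condition.

- **(A4)** For some $K$, we have $P(Z_i>t+u)\le K\,P(Z_i>t)\,P(Z_i>u)$ for all $i$ and all $t,u\ge0$.

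A log-concave density has a log-concave tail function [10], and so satisfies this inequality with $K=1/P(Z_i>0)$. Gaussian, Laplace and logistic policies are therefore included.

## III. Stochastic Cournot Game

Let $S=\sum_ja_j$. The expected profit of player $i$ is $J_i(\theta)=E[a_ip(S)-C_i(a_i)]$, and its derivative in $\theta_i$ is
$$g_i(\theta)=E\big[1(a_i>0)\,m_i(a_i,S)\big]. \tag{2}$$
As in [1], a *Nash equilibrium* of the stochastic game is a zero of $g$. As in the analysis there, the *policy gradient dynamics* are $\dot\theta=g(\theta)$. The field $g$ is continuous by dominated convergence, so local solutions exist from every initial point.

**Theorem 1.** *Assume (A1)–(A4), with any number of players. There are $\sigma_0,\lambda>0$ such that, for every $\sigma\le\sigma_0$, the stochastic Cournot game has exactly one Nash equilibrium $\theta^*$. From every initialization in $\mathbb R^N$, every solution of the policy gradient dynamics exists for all $t\ge0$ and satisfies $|\theta(t)-\theta^*|=O(e^{-\lambda t})$.*

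Theorem 1 of [1] claims this convergence, for linear $p$ or $N=2$, without (A3), (A4) or the bound on $\sigma$. Section V shows that it fails if any one of these is omitted.

The proof uses the norm and the cubes
$$\|v\|=\max_{A\subseteq\{1,\dots,N\}}\Big|\sum_{i\in A}v_i\Big|,\qquad Q_r=\{\theta:\ |\theta_i-x_i^*|\le r\text{ for all }i\}.$$
Below, "for small $\sigma$" refers to a threshold that never depends on $\theta$. The first lemma is the contraction argument.

**Lemma 1.** *Suppose that on $Q_r$,*
$$g_i(\theta)=F_i\Big(\theta_i,\sum_j\theta_j\Big)+e_i(\theta),\qquad \|e(\theta)-e(\theta')\|\le\lambda\|\theta-\theta'\|,$$
*where $F_i(x,y)+2\lambda x$ is nonincreasing in each variable for $|x-x_i^*|\le r$ and $y\in\mathbb R$. If two solutions $\theta,\theta'$ stay in $Q_r$ for $t\ge T$, then*
$$\|\theta(t)-\theta'(t)\|\le e^{-\lambda(t-T)}\|\theta(T)-\theta'(T)\|\qquad(t\ge T).$$

The other two lemmas deal with the jumps, first near $x^*$ and then far from it.

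**Lemma 2.** *There are $r,\lambda>0$ for which $g$ has the form required in Lemma 1 for small $\sigma$.*

**Lemma 3.** *Fix $r>0$. For small $\sigma$, every solution exists for all $t\ge0$ and eventually stays in $Q_r$.*

*Proof of Theorem 1.* Take $r,\lambda$ from Lemma 2 and let $\sigma$ be small. By Lemma 3, a given solution stays in $Q_r$ from some time $T$ on. Apply Lemma 1 to $\theta(t)$ and $\theta(t+h)$, divide by $h$, and let $h\downarrow0$. This gives
$$\|\dot\theta(t)\|\le e^{-\lambda(t-T)}\|\dot\theta(T)\|.$$
So $\theta(t)$ converges with error $O(e^{-\lambda t})$, and its limit is a zero of $g$. Any two zeros are constant solutions. They lie in $Q_r$ by Lemma 3 and coincide by Lemma 1. ∎

We make two remarks. First, Lemma 3 also shows that $\theta^*\to x^*$ as $\sigma\to0$. Second, Lemmas 2 and 3 are needed only because of the cutoffs. With a linear price, costs convex on $\mathbb R$, and no cutoff on price or actions, the proof of Lemma 1 works on all of $\mathbb R^N$ with $e=0$, at any noise level.

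## IV. Proof of Theorem 1

We use one elementary fact. The maximum of finitely many differentiable functions of $t$ has a right derivative, equal to the largest derivative among the functions attaining the maximum.

### A. Proof of Lemma 1

Let $v=\theta-\theta'$, and let $A$ be any set attaining $\|v\|$ at a given time. Exchanging the solutions if necessary, assume $\sum_{i\in A}v_i=\|v\|$. Then $v_i\ge0$ for $i\in A$, since otherwise removing $i$ would increase the sum. Also
$$\sum_jv_j=\|v\|+\sum_{j\notin A}v_j\ge0.$$
So for $i\in A$, both arguments of $F_i$ are at least as large at $\theta$ as at $\theta'$. Therefore
$$\sum_{i\in A}\dot v_i\le-2\lambda\sum_{i\in A}v_i+\|e(\theta)-e(\theta')\|\le-\lambda\|v\|.$$
The right derivative of $\|v\|$ is thus at most $-\lambda\|v\|$, which proves the lemma. ∎

### B. Proof of Lemma 2

Choose $r>0$ with $2r<\min_ix_i^*$ and $y^*+2Nr<y_{\max}$. Put $\lambda=-p'(y^*-2Nr)/4>0$.

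Let $\rho_i(x,y)$ be the value of $\rho$ at the point nearest to $(x,y)$ in the rectangle $[x_i^*-2r,\,x_i^*+2r]\times[y^*-2Nr,\,y^*+2Nr]$. Then $\rho_i$ is bounded and nonincreasing in each variable on $\mathbb R^2$. Its slope in $x$ is at most $-4\lambda$ on $[x_i^*-2r,\,x_i^*+2r]$. Define
$$F_i(x,y)=E\,\rho_i\Big(x+X_i,\ y+\sum_jX_j\Big)-E\big[1(x+X_i>0)\,C_i'(x+X_i)\big].$$
The last expectation is nondecreasing in $x$, because $C_i'$ is nonnegative and nondecreasing. So $F_i$ has the required monotonicity as soon as $P(|X_i|\le r)\ge1/2$.

By (2), the remainder is $e_i(\theta)=E\,w_i(\theta+X)$, where
$$w_i(u)=1(u_i>0)\,\rho\Big(u_i^+,\sum_ju_j^+\Big)-\rho_i\Big(u_i,\sum_ju_j\Big).$$
This function is bounded, does not depend on $\sigma$, and vanishes on $Q_{2r}$.

Let $\theta,\theta'\in Q_r$ differ only in coordinate $k$, by $h>0$. Write $\phi_k$ for the density of $X_k$, and put $\Delta(u)=|\phi_k(u-\theta_k)-\phi_k(u-\theta_k')|$. Since $\phi_k$ is monotone on each side of zero,
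$$\int_{\mathbb R}\Delta\le2h\,\phi_k(0),\qquad \int_{|u-x_k^*|>2r}\Delta\le h\,[\phi_k(r)+\phi_k(-r)].$$
A point outside $Q_{2r}$ has $|u_j-x_j^*|>2r$ for $j=k$ or for some $j\ne k$. Integrating the difference of the product densities over these sets gives, with $s=r/\sigma$,
$$\frac{|e_i(\theta)-e_i(\theta')|}{h}\le\sup|w_i|\cdot\frac sr\Big[f_k(s)+f_k(-s)+2f_k(0)\sum_{j\ne k}P(|Z_j|>s)\Big].$$
As $s\to\infty$, we have $sf_k(\pm s)\le2P(|Z_k|\ge s/2)\to0$. Also $sP(|Z_j|>s)\to0$, because $E|Z_j|<\infty$. Changing one coordinate at a time, we see that the Lipschitz constant of $e$ on $Q_r$ tends to zero with $\sigma$, in any norm. ∎

### C. Proof of Lemma 3

We use a version of the same norm, modified to tolerate small errors in the gradient. Let $L=|p'(y_{\max}-)|$, and bound $m_i$ from below and above by
$$\underline m_i(x,y)=m_i(x,y)-Lx\,1(y\ge y_{\max}),\qquad \overline m_i(x,y)=\rho(x,y)^+-C_i'(x).$$
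Both bounds are nonincreasing in each variable on $[0,\infty)^2$. By (1), both equal $m_i$ near $(x_i^*,y^*)$. Also $\underline m_i(x,y)\ge-Lx-C_i'(x)$.

Fix $0<\delta\le\min(r/2,\min_ix_i^*)$. We have $\overline m_i(x_i^*,y^*)=0>\overline m_i(x_i^*+\delta/N,y^*)$. So we can choose $\eta>0$, and then $\varepsilon\in(0,\delta)$, such that for all $i$,
$$\overline m_i(x_i^*-\varepsilon,\ y^*-N\varepsilon)<\eta,\qquad \overline m_i(x_i^*+\delta/N-\varepsilon,\ y^*-N\varepsilon)<-N\eta. \tag{3}$$
Write $z_i=\theta_i+\varepsilon$ and $Y=\sum_jz_j^+$, so that $Y-N\varepsilon\le\sum_j\theta_j^+\le Y$.

*Step 1: bounds on the gradient.* For small $\sigma$, the following hold at every $\theta$.

- **(a)** If $Y\le y^*$ and $z_i\le x_i^*$, then $g_i>0$.
- **(b)** If $Y\ge y^*$ and $z_i\ge x_i^*$, then $g_i<\eta$. If moreover $z_i\ge x_i^*+\delta/N$, then $g_i<-N\eta$.
- **(c)** If $z_i\le0$, then $g_i>-\eta$.

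For (a), take independent $U_j\ge0$ with $P(U_j>u)=\min\{1,KP(Z_j>u)\}$ for $u\ge0$. Given $a_i>0$, the actions are independent, and each $a_j$ is stochastically dominated by $\theta_j^++\sigma U_j$. For $j=i$ and $\theta_i<0$, this is (A4) with $t=-\theta_i/\sigma$. In the other cases it follows from $K\ge1/P(Z_j>0)$, which is (A4) with $t=u=0$. Hence
$$\frac{g_i(\theta)}{P(a_i>0)}\ge E\,\underline m_i\Big(x_i^*-\varepsilon+\sigma U_i,\ y^*+\sigma\sum_jU_j\Big).$$
The right side does not depend on $\theta$. It is finite because the tail of $U_i$ is at most $K$ times that of $Z_i$. As $\sigma\downarrow0$, it tends to $m_i(x_i^*-\varepsilon,y^*)>0$ by monotone convergence.

For (b), let $(x,y)$ be the corresponding point in (3). Then $\theta_i\ge x>0$ and $\sum_j\theta_j^+\ge y>0$. Put $D=\sigma\sum_j|Z_j|$. The integrand in (2) is at most $\overline m_i(x-D,y-D)$ when $D<\min(x,y)$, and at most $p(0)$ otherwise. This bound does not depend on $\theta$, and its expectation tends to $\overline m_i(x,y)$ by bounded convergence. Now apply (3).

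For (c), we have $\theta_i\le-\varepsilon$, so
$$g_i\ge-E\big[1(\sigma Z_i>\varepsilon)\,(LZ_i^++C_i'(Z_i^+))\big].$$
The right side tends to zero by dominated convergence.

*Step 2: a Lyapunov function.* Define
$$W_-=\sum_i(x_i^*-z_i)^+,\qquad W_+=\sum_i\operatorname{dist}\big(z_i,[0,x_i^*]\big),\qquad W=\max(W_-,W_+).$$
Then $W_+-W_-=Y-y^*$ and $W\ge\max_i|z_i-x_i^*|$. We claim that $W$ has a negative right derivative along a solution whenever $W\ge\delta$.

Suppose $W=W_-\ge\delta$. Then $Y\le y^*$, so by (a) every coordinate with $z_i\le x_i^*$ has positive velocity. At least one has $z_i<x_i^*$, so the right derivative of $W_-$ is negative.

Suppose $W=W_+\ge\delta$. Then $Y\ge y^*$, and some $k$ has $z_k\ge x_k^*+\delta/N$. If all $z_j\ge0$, this follows from $W_+\ge\delta$. If some $z_j<0$, it follows from
$$\sum_{i\ne j}(z_i^+-x_i^*)=Y-y^*+x_j^*\ge\delta.$$
By (b), the $k$th term of $W_+$ has derivative below $-N\eta$. By (b) and (c), each other term has right derivative below $\eta$. This proves the claim.

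The sublevel sets of $W$ are compact. So solutions are bounded, exist for all $t\ge0$, and cannot leave $\{W\le\delta\}$ once they enter it.

Since $W$ is a maximum of finitely many affine functions and $g$ is continuous, the right derivative of $W$ is an upper semicontinuous function of $\theta$. It is therefore at most a negative constant on the compact set $\{\delta\le W\le W(\theta(0))\}$. So every solution enters $\{W\le\delta\}$ in finite time. In that set, $|\theta_i-x_i^*|\le\delta+\varepsilon\le r$ for all $i$. ∎

## V. Cournot Game Examples

### A. Setup

All examples have two players, the price $p(y)=(1-y)^+$, and costs $C_i(x)=c_ix$ with $0<c_i<1$. Both noises $X_i$ have the same symmetric, positive, unimodal and Lipschitz density $\phi$. Each example thus meets every hypothesis of [1, Theorem 1], including both of its alternative conditions. Write $q_i=P(a_i>0)$, and let $j$ denote the opponent of $i$.

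Suppose $c_1=c_2=1/2$, so that (A3) holds with $x^*=(1/6,1/6)$. The expected revenue $R(a)=E[a\,p(a+a_j)]$ lies in $[0,1/4]$ and vanishes for $a\ge1$. If $|\phi'|\le\phi$ almost everywhere on $(-\theta_i,\infty)$, then
$$g_i(\theta)=-\int_0^1R(a)\,\phi'(a-\theta_i)\,da-\frac{q_i}2\le-\frac{q_i}4<0. \tag{4}$$

### B. No Added Hypothesis Can Be Dropped

**E1: large noise.** Take $c_1=c_2=1/2$ and $\phi(x)=\frac12e^{-|x|}$. Then (A1)–(A4) hold, and (4) applies at every $\theta$. The stochastic game has no Nash equilibrium, and both means tend to $-\infty$.

**E2: heavy tails.** Take $c_1=c_2=1/2$, $f_i(z)=\frac32(1+|z|)^{-4}$, and any $\sigma$. Then (A1)–(A3) hold, and $|\phi'(x)|/\phi(x)=4/(\sigma+x)\le1$ for $x\ge4$. By (4), a player starting at $\theta_i\le-4$ has $\theta_i(t)\to-\infty$, however small $\sigma$ is.

**E3: an inactive firm.** Take $c_1=0.1$, $c_2=0.9$, standard Gaussian $Z_i$, and any $\sigma\le0.05$. Then (A1), (A2) and (A4) hold, with $K=2$, but the Cournot equilibrium is $(0.45,0)$. With $y=\theta_1^++\theta_2^+$, we have
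$$E\big[\,|S-y|\ \big|\ a_i>0\,\big]\le3\sigma.$$
Indeed, the opponent contributes at most $\sigma$. Player $i$ contributes at most $2\sigma$, by $q_i\ge1/2$ if $\theta_i\ge0$ and by (A4) if $\theta_i<0$.

Suppose $g_2(\theta)=0$. Since $m_2(a_2,S)\le p(S)-0.9$ and $p$ is 1-Lipschitz, we get $p(y)\ge0.9-3\sigma$. Thus $y\le0.1+3\sigma$. Since $m_1(a_1,S)\ge0.9-2S$, it follows that
$$g_1/q_1\ge0.9-2(y+3\sigma)\ge0.7-12\sigma>0.$$
So this game has no Nash equilibrium.

### C. Assuming an Equilibrium Is Not Enough

**E4: an unstable equilibrium.** Take $\phi(x)=\frac12e^{-|x|}$. For independent standard exponential variables $\xi,\xi'$, put
$$\alpha=E[\xi p(\xi)],\qquad \beta=\alpha-E[\xi p(\xi+\xi')].$$
Then $0<\beta<\alpha\le1/4$. Let $c_1=c_2=\alpha-\beta/4$, so that (A1)–(A4) hold.

In the quadrant $\theta_1,\theta_2<0$, we have $q_i=e^{\theta_i}/2$, and $a_i$ is standard exponential given $a_i>0$. Hence, in that quadrant,
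$$g_i=J_i=\beta q_i\Big(\frac14-q_j\Big),\qquad \frac{d}{dt}(\theta_1-\theta_2)=\frac\beta4(q_1-q_2).$$
So $(-\ln2,-\ln2)$ is a Nash equilibrium, and near it $|\theta_1-\theta_2|$ increases whenever it is nonzero.

The field $g$ is symmetric in the players. It is also Lipschitz, because the integrand in (2) is bounded and $\phi'$ is integrable. A solution starting off the diagonal therefore never meets the diagonal, and so cannot converge to this equilibrium.

## VI. Conclusion

The convergence theorem of [1] needs additional hypotheses. When all firms are active and the noise is small and light-tailed, its conclusion holds for any number of players and any price function satisfying (A1). The proof compares total excess with total deficit and uses only the monotonicity of marginal profit and elementary estimates on the noise. Our hypotheses are sufficient and none can simply be removed, but we have not determined the exact range of noise levels for which convergence holds.
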